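# Inverse Median Location Problems with Variable Coordinates under the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ weighted points in $\mathbb{R}^d$, we want to move them at minimum cost so that a prescribed point becomes their Euclidean 1-median. We show that this problem is $\mathcal{NP}$-hard in the plane, even with equal weights, unit costs and no modification bounds. Our main result is an approximation scheme for every fixed $d\ge2$ which makes the prescribed point an *exact* 1-median. Without bounds, it finds a solution of cost at most $\max\{(1+\varepsilon)\mathrm{OPT},2^{-b}\}$ in time polynomial in the input length, $b$, $1/\varepsilon$ and $\kappa$. Here $\kappa$ is the largest ratio of two (positive) cost coefficients of the same point. The term $2^{-b}$ can be dropped if the given distances to the prescribed point are rational. Bounds which fix no point completely can be handled up to a relative violation $\varepsilon$. Unless $\mathcal P=\mathcal{NP}$, this violation is unavoidable, and the running time can be polynomial neither in $\log\kappa$ nor in $d$. In arbitrary dimension, for Euclidean moving costs and no bounds, we find in polynomial time a solution whose cost exceeds the optimum by at most eight times the largest cost of moving one point to the prescribed point.

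**Keywords:** Location problem, Fermat–Weber problem, inverse optimization, approximation scheme

## 1 Introduction

In an *inverse location problem* the site of a facility is already fixed, and the data have to be modified as cheaply as possible so that this site becomes optimal. In 2004, Burkard, Pleschiutschnig and Zhang [6] studied inverse median problems with variable weights. Burkard, Galavii and Gassner [5] solved the corresponding Euclidean problem in the plane, the inverse Fermat–Weber problem, for unit costs and a site distinct from the given points. With variable weights the feasible modifications form a convex set. With variable coordinates they do not, in general.

The model with variable coordinates is due to Baroughi Bonab, Burkard and Alizadeh [2]. For the rectilinear norm, and for the Chebyshev norm in the plane, they proved $\mathcal{NP}$-hardness and gave pseudo-polynomial algorithms, which are polynomial for equal weights. They also gave a fully polynomial approximation scheme (FPTAS) for the rectilinear norm and a linear time algorithm for squared Euclidean distances. In all these cases the optimality criterion splits into one-dimensional conditions. For the Euclidean norm it does not, and this norm is not treated in [2]. In 2025, Tour-Savadkoohi and Fathali [13] proposed row generation methods for the planar problem and tested them on Euclidean instances. These methods solve nonconvex subproblems and stop at an approximate median. To our knowledge, no polynomial algorithm with a performance guarantee has been given for the Euclidean norm, even in the plane.

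In this paper we give such an algorithm for every fixed dimension and arbitrary weights (Theorem 4.7 and Corollary 4.8). Its running time is polynomial in $1/\varepsilon$ and in the cost ratio $\kappa$, and modification bounds, if present, may be slightly exceeded.

The difficulty is exact feasibility. A point is a Euclidean 1-median when a polygon with prescribed side lengths closes. Rounding and dynamic programming in the style of Ibarra and Kim [9] leave a small gap in this polygon, and closing a small gap can be far more expensive than the optimum. We prove that the sides of a near-optimal polygon can be divided into at most 15 groups of parallel sides and a remainder which may be rounded. The groups close the resulting gap exactly, and only polynomially many divisions have to be tried. Deforming a polygon until it has few sides is a known device for linkages, see Lenhart and Whitesides [11]. In our setting each side may turn only by its own, possibly exponentially small, angle.

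Section 2 contains the model and the optimality criterion. In Section 3 we prove the hardness results. They show in particular that equal weights do not make the Euclidean problem easy, in contrast to all cases of [2]. Section 4 develops the approximation scheme. In Section 5 we give an additive guarantee in arbitrary dimension for Euclidean moving costs without bounds.

## 2 The Euclidean 1-median problem and its inverse with variable coordinates

Let $|\cdot|$ denote the Euclidean norm, and let $n,d\ge2$. The prescribed point is $P_0=0$, with weight $w_0\ge0$. The points $P_1,\dots,P_n\in\mathbb R^d\setminus\{0\}$ have weights $w_i>0$. The point $P_i$ may be moved within a closed axis-parallel box $X_i\ni P_i$. The problem is *unbounded* if $X_i=\mathbb R^d$ for all $i$. Moving $P_i$ to $x$ costs $C_i(x)$. We allow the *coordinate costs* of [2],
$$C_i(x)=\sum_{j=1}^d\big(c_{ij}^+\max\{x_j-P_{ij},0\}+c_{ij}^-\max\{P_{ij}-x_j,0\}\big),$$
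as well as the *Euclidean costs* $C_i(x)=c_i|x-P_i|$. All data are rational, and all cost coefficients are positive. The problem is

$$
\begin{aligned}
(\mathrm P)\quad\text{minimize}\quad&\sum_{i=1}^nC_i(x_i)\\
\text{subject to}\quad&\sum_{i=1}^nw_i|x_i|\le w_0|P|+\sum_{i=1}^nw_i|x_i-P|\quad\text{for all }P\in\mathbb R^d,\\
&x_i\in X_i\quad\text{for }i=1,\dots,n.
\end{aligned}
$$

Its optimal value is denoted by $\mathrm{OPT}$. It is attained if (P) is feasible, and is $\infty$ otherwise.

For coordinate costs let $c_i$ be the smallest coefficient of point $i$, and let $\kappa=\max c_{ij}^\pm/c_i$. For Euclidean costs let $\kappa=1$. Note that $\kappa$ does not compare the costs of different points. In both cases
$$C_i(x)\ge c_i|x-P_i|,\qquad |C_i(x)-C_i(x')|\le d\kappa c_i|x-x'|.\tag{1}$$

**Lemma 2.1** *(Optimality criterion) [10] The origin is a 1-median of $P_0,x_1,\dots,x_n$ if and only if there are vectors $g_i$ with*
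$$|g_i|\le1,\quad x_i=|x_i|\,g_i\quad(i=1,\dots,n),\qquad\Big|\sum_{i=1}^nw_ig_i\Big|\le w_0.$$

Thus $g_i$ is the direction of $x_i$ if $x_i\ne0$, and is free in the unit ball if $x_i=0$. In particular, moving a further point to the origin preserves the criterion.

We use two elementary facts. First, if $|g|\le1$, $x=|x|g$ and $P\neq0$, then
$$\big|g-P/|P|\big|\le 2|x-P|/|P|.\tag{2}$$
Second, unit vectors $z,z'$ satisfy $|\alpha z+\alpha'z'|^2=(\alpha+\alpha')^2-\alpha\alpha'|z-z'|^2$. By rotating a suitable pair we get

**Observation 2.2** *Let $\alpha,\alpha'>0$ and $V\in\mathbb R^d$. If $D^2=((\alpha+\alpha')^2-|V|^2)/(\alpha\alpha')$ for some $D\in[0,2]$, then $V=\alpha z+\alpha'z'$ for unit vectors $z,z'$ with $|z-z'|=D$.*

Rational unit vectors are dense in the sphere. Approximations by them can be computed in polynomial time by stereographic projection.

## 3 The complexity of the inverse 1-median problem under the Euclidean norm

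### 3.1 The equal weight case

In this subsection the problem is unbounded, and all weights (including $w_0$) and all cost coefficients equal 1. Thus $C_i(x)=\|x-P_i\|$, where $\|\cdot\|$ is either the rectilinear or the Euclidean norm. Our two reductions share the following construction.

Let $1\le k\le m$ and $0<\tau\le0.01$. Let $u_1,\dots,u_m$ be rational unit vectors, each with at most four nonzero coordinates and with $\|u_i-e_1\|_1\le0.01$. Let $\alpha\ge0.99$ be the largest of their first coordinates. Let $U$ be a rational vector with $|U|\le k+1$ and $U_1\ge k\alpha-0.02$. For $S\subseteq\{1,\dots,m\}$ put
$$Z(S)=(k+1)e_1+U-\sum_{i\in S}u_i.$$

The instance has $m$ *near points* $P_i$ with directions $u_i$ and $\|P_i\|\ge1$. It also has $6m$ *far points*, at distance at least $2(k+1)/\tau$ from the origin, whose rational directions sum to a vector within $\tau$ of $Z(\{1,\dots,m\})$. These exist because $|Z(\{1,\dots,m\})|\le5m$, so that Observation 2.2 applies with both coefficients equal to $3m$.

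**Lemma 3.1** *i) If $|S|=k$ and $|Z(S)|\le k+1-\tau$, then moving the points of $S$ to the origin is feasible.*

*ii) If $\mathrm{OPT}\le k+\tau$, then there is a set $S$ with $|S|=k$, $\sum_{i\in S}\|P_i\|\le k+\tau$ and $|Z(S)|\le k+1+5\tau$.*

*Proof.* Part i) follows from Lemma 2.1. For ii), take an optimal solution with vectors $g_i$ as in that lemma. Let $S$ be the set of near points moved to the origin. Then $\sum_{i\in S}\|P_i\|\le k+\tau$ and $|S|\le k$. We may assume that every other near point has cost $t_i<\|P_i\|$, since otherwise it can be moved to the origin as well. We claim that these points satisfy
$$u_{i1}-g_{i1}\le1.9\,t_i.\tag{3}$$

Note that $|P_i|\ge1/1.01$. If $t_i<|P_i|$, then the angle between $g_i$ and $u_i$ is acute and its sine is at most $t_i/|P_i|$. Hence $|g_i-u_i|\le\sqrt2\,t_i/|P_i|$, which gives (3). Otherwise the cost is rectilinear, and $\|x_i-P_i\|_1<\|P_i\|_1$ implies $\langle g_i,\operatorname{sign}P_i\rangle>0$. Since $P_i$ has at most four nonzero coordinates, $g_{i1}>-\sqrt3/2$. Therefore $u_{i1}-g_{i1}\le(1+\sqrt3/2)\,t_i/|P_i|$, and (3) holds again.

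By (2), the directions of the far points change by at most $\tau$ in total. So the first coordinate of $\sum_i g_i$ is at least
$$k+1+U_1-2\tau-(1+\alpha)|S|-1.9(k-|S|+\tau)\ \ge\ 1+0.09(k-|S|)-0.06.$$
It is also at most $w_0=1$, whence $|S|=k$. The remaining near points then have total cost at most $\tau$, and their directions change by at most $3\tau$ in total. Hence the sum of the $g_i$ over all points outside $S$ lies within $5\tau$ of $Z(S)$. This sum has norm at most $k+1$. $\square$

We reduce from the $\mathcal{NP}$-complete problem Exact Cover by 3-Sets [7]: given triples $A_1,\dots,A_m\subseteq\{1,\dots,3k\}$, do $k$ of them cover the ground set?

*The plane.* Put $b_i=\sum_{j\in A_i}(m+1)^j$, $H=\sum_{j=1}^{3k}(m+1)^j$ and $b(S)=\sum_{i\in S}b_i$. A set $S$ is an exact cover if and only if $b(S)=H$. Fix a rational unit vector $u_0$ with $u_{01}>0$ and $0.005\le u_{02}\le0.006$. Let $\delta=10^{-7}(mH)^{-2}$ and $\tau=\delta/20$. Choose rational unit vectors $u_i$ with $u_{i2}>0$ and $|u_{i1}-u_{01}-\delta b_i|\le\delta/(10m)$. Then $|u_{i2}-u_{02}|\le440\,\delta H$. Set
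$$U=ku_0+\delta(H-\tfrac12)e_1,\qquad\|P_i\|=1+\tau b_i/H.$$
If $|S|=k$, then $Z_1(S)\ge1$ and $Z_2(S)^2\le0.02\,\delta$. Thus $|Z(S)|$ differs from $k+1+\delta(H-\frac12-b(S))$ by at most $0.11\,\delta$. By Lemma 3.1 i), an exact cover gives a solution of cost $k+\tau$. Conversely, the set of Lemma 3.1 ii) satisfies $b(S)\le H$ because of its cost, and $b(S)\ge H$ because $|Z(S)|\le k+1+\delta/4$. So $\mathrm{OPT}\le k+\tau$ if and only if there is an exact cover.

*Variable dimension.* Let $d=3k+1$, and let $\chi_i$ be the incidence vector of $A_i$. Fix positive rationals with $\alpha^2+3\beta^2=1$ and $\beta\le0.002$. Set
$$u_i=(\alpha,\beta\chi_i),\quad\|P_i\|=1,\quad\tau=\beta^2/(31k),\quad U=(k\alpha-\tau,\beta,\dots,\beta).$$
An exact cover has $|Z(S)|=k+1-\tau$. Every other set of size $k$ has
$$|Z(S)|^2\ge(k+1-\tau)^2+\beta^2>(k+1+5\tau)^2.$$
Hence $\mathrm{OPT}\le k$ if there is an exact cover, and $\mathrm{OPT}>k+\tau$ otherwise. The relative gap is $\Omega(k^{-2})$. Thus we get

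**Theorem 3.2** *Consider the unbounded problem* (P) *with equal weights, unit coordinate costs or unit Euclidean costs, and rational distances $|P_i|$. It is $\mathcal{NP}$-hard for $d=2$. If $d$ is part of the input, it has no FPTAS unless $\mathcal P=\mathcal{NP}$.*

### 3.2 Bounds and unbalanced costs

Let positive integers $b_1,\dots,b_m$ with even sum $2H$ form an instance of Partition [7]. Take points $(i,0)$ of weight $b_i$ for $i=1,\dots,m$, two points $(-1,0)$ and $(0,-1)$ of weight $H$, and $w_0=1/10$. If a partition exists, then moving each point $(i,0)$ of one class to $(i,10Hi)$ makes the origin a 1-median.

Conversely, suppose that unit vectors $g_i\ge0$ satisfy
$$\Big|\sum_{i=1}^m b_ig_i-(H,H)\Big|\le1/5.\tag{4}$$
Let $\mu_i$ be the smaller coordinate of $g_i$. The larger one is at least $1-\mu_i/2$. Adding the two coordinates in (4) gives $\sum b_i\mu_i\le2\sqrt2/5<0.6$. For $S=\{i:g_{i1}\ge g_{i2}\}$, the first coordinate in (4) now gives $|b(S)-H|<0.8$. So a partition exists.

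Use first the boxes $\{i\}\times[0,10Hi]$, $[-2,-1]\times\{0\}$ and $\{0\}\times[-2,-1]$. Then (P) is feasible if and only if a partition exists.

Next drop the boxes. Let upward moves of the first $m$ points cost 1 per unit, and let all other moves cost $M$ per unit. A partition gives $\mathrm{OPT}\le10Hm^2$. If $\mathrm{OPT}\le M/(40H)$, then the expensive moves have total length at most $1/(40H)$. By (2), undoing them changes $\sum w_ig_i$ by at most $1/10$, which yields (4). Since $M$ is encoded in binary, we get

**Proposition 3.3** *For $d=2$ it is $\mathcal{NP}$-hard to decide whether* (P) *is feasible, even if no box is a single point. For $d=2$ and unrestricted $\kappa$, it is $\mathcal{NP}$-hard to approximate the unbounded problem within any constant factor.*

## 4 The inverse 1-median problem in fixed dimension

### 4.1 Links and layouts

We first study sums of vectors of prescribed lengths, without reference to costs. A *link* $a$ consists of a length $w_a>0$, a unit vector $u_a$ and a range $\theta_a$. The link is either *stiff*, with $0<\theta_a\le1/10$, or *loose*, with $\theta_a=2$. A unit vector $y$ is *admissible* for $a$ if $|y-u_a|\le\theta_a$. Put $\rho_a=w_a\theta_a$. There are at most $n$ links, and we fix
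$$0<\gamma\le\frac1{100n},\qquad\eta=\frac{\gamma^2}{200}.$$

Let $\sin(y,y')$ be the sine of the angle between two unit vectors. It satisfies the triangle inequality and is at most $|y-y'|$. For a set $T$ of links and a unit vector $v$ define
$$\rho_T=\max_{a\in T}\rho_a,\qquad\nu_T=\max_{a\in T}\rho_a\big(\sin(u_a,v)+\theta_a\big),$$
$$E(T,v)=\{e\in\mathbb R^d:\ |e|\le\rho_T,\ |\langle v,e\rangle|\le\nu_T\},\qquad E(\emptyset,v)=\{0\}.$$

Let $y,y'$ be admissible for $a\in T$. Then
$$|\langle u_a,y-y'\rangle|=\tfrac12\big||y-u_a|^2-|y'-u_a|^2\big|\le\theta_a|y-y'|.$$
Splitting $v$ into components parallel and orthogonal to $u_a$, we obtain
$$w_a(y-y')\in\frac{|y-y'|}{\theta_a}\,E(T,v).\tag{5}$$
So the convex symmetric set $E(T,v)$ describes the shape of the errors caused by rounding the links of $T$.

**Definition 4.1** *A layout of a set $N$ of links consists of a tail $T\subseteq N$, a unit vector $v$, and a partition of $N\setminus T$ into bundles. It fits the admissible directions $(y_a)_{a\in N}$ if for every $e\in\eta E(T,v)$ there are unit vectors $y'_a$, $a\in N\setminus T$, which are equal within each bundle and satisfy*
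$$|y'_a-y_a|\le12n\gamma\theta_a,\qquad\sum_{a\in N\setminus T}w_ay'_a=\sum_{a\in N\setminus T}w_ay_a-e.$$

Our aim is a short list of layouts, independent of the directions, one of which always fits. Fix admissible directions $y_a$ and write
$$s_{ab}=\sin(y_a,y_b),\qquad\rho_{ab}=\min\{\rho_a,\rho_b\},\qquad w_{ab}=\min\{w_a,w_b\}.$$
Two links *cross* if $s_{ab}\ge\gamma\rho_{ab}/w_{ab}$. Otherwise they are *aligned*. For aligned links and the appropriate sign,
$$|y_a\mp y_b|\le\sqrt2\,\gamma\rho_{ab}/w_{ab}\le3\gamma.\tag{6}$$
The next two lemmas show that aligned links can be bundled and that crossing links can absorb errors.

**Lemma 4.2** *Let $G\neq\emptyset$ be a set of pairwise aligned links whose directions have positive inner products. Then there are $l\in G$ and unit vectors $y'_a$, equal on $G\setminus\{l\}$, with $\sum_Gw_ay'_a=\sum_Gw_ay_a$ and $|y'_a-y_a|\le12n\gamma\theta_a$.*

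*Proof.* We may assume $|G|\ge2$. Let $h\in G$ have the largest length and $m\in G$ the smallest range. Put $\Delta_a=|y_a-y_h|$. By (6), $\Delta_a\le2\gamma\theta_a$ and
$$w_a\Delta_a\le w_a|y_a-y_m|+w_a\Delta_m\le2\gamma\theta_m\frac{w_aw_m}{w_{am}}+2\gamma\theta_mw_a\le4\gamma\theta_mw_h.\tag{7}$$

Let $W=\sum_Gw_a$ and $V=\sum_Gw_ay_a$. Choose $l\ne h$ with maximum $w_l\Delta_l^2$. Then $w_l\le W/2$ and
$$0\le W-|V|\le W-\langle V,y_h\rangle=\tfrac12\sum_Gw_a\Delta_a^2\le\tfrac n2w_l\Delta_l^2.$$
Hence
$$\frac{W^2-|V|^2}{w_l(W-w_l)}\le2n\Delta_l^2\le(n\Delta_l)^2<4.$$
By Observation 2.2, $V=(W-w_l)z+w_lz'$ for unit vectors with $|z-z'|\le n\Delta_l$. Now
$$W(z-y_h)=w_l(z-z')+\sum_Gw_a(y_a-y_h),$$
so (7) gives $|z-y_h|\le8n\gamma\theta_m$. Thus $|z-y_a|\le(8n+2)\gamma\theta_a$ for all $a\in G$, and $|z'-y_l|\le(10n+2)\gamma\theta_l$. Assign $z'$ to $l$ and $z$ to the other links. $\square$

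**Lemma 4.3** *Let $i\ne k$ be links, and let $\sigma,\rho,\nu>0$ satisfy*
$$\sigma\le\rho\le\rho_i,\quad\sigma\le\rho_k,\quad\gamma\rho^2/w_i\le\nu,\quad\gamma\sigma^2/w_k\le\nu,\quad\sigma s_{ik}\ge\nu/2.$$
*If $|e|\le\gamma\rho/10$ and $|\langle y_i,e\rangle|\le\gamma\nu/40$, then there are unit vectors $y_i',y_k'$ with*
$$|y'_i-y_i|\le\gamma\theta_i,\quad|y'_k-y_k|\le\gamma\theta_k,\quad w_iy'_i+w_ky'_k=w_iy_i+w_ky_k-e.$$

*Proof.* Take a unit vector $p\perp y_k$ with $\langle p,y_i\rangle=s_{ik}$. For $|t|\le\gamma\sigma/10$ put
$$y(t)=\cos(t/w_k)\,y_k+\sin(t/w_k)\,p,\qquad f(t)=e+w_k(y(t)-y_k).$$
Then $|f(t)|\le\gamma\rho/5$, so $|f(t)|^2/(2w_i)\le\gamma\nu/50$. By Taylor's formula, $|f(t)-e-tp|\le t^2/(2w_k)\le\gamma\nu/200$. Hence the function
$$F(t)=\langle y_i,f(t)\rangle-\frac{|f(t)|^2}{2w_i}$$
differs from $ts_{ik}$ by at most $\gamma\nu(\frac1{40}+\frac1{200}+\frac1{50})=\gamma\nu/20$. At both ends of the interval, $|t|s_{ik}\ge\gamma\nu/20$. Therefore $F(t)=0$ for some $t$. This equation says that $y'_i=y_i-f(t)/w_i$ is a unit vector. Together with $y'_k=y(t)$ it has the required properties. $\square$

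### 4.2 Stiff links

Let $N$ consist of stiff links. Consider first a set $G\subseteq N$ of pairwise aligned links, with first element $m$. For $a\in G$ we have $|\langle y_a,y_m\rangle|\ge0.9$, and this inner product differs from $\langle u_a,u_m\rangle$ by at most $0.2$. So the sign of $\langle u_a,u_m\rangle$ splits $G$ into two classes to which Lemma 4.2 applies. This divides $G$ into at most four bundles, in one of $O(n^2)$ ways which can be listed without knowing the $y_a$. If no two links of $N$ cross, we take $G=N$ and an empty tail.

Otherwise define, with both maxima taken over crossing pairs,
$$\rho=\max\rho_{ab},\qquad\nu=\max\rho_{ab}s_{ab}.$$
Then
$$\gamma\rho_{ab}^2/w_{ab}\le\nu\quad\text{for every crossing pair }a,b.\tag{8}$$

From a pair attaining $\rho$ choose a link $i$ with $\rho_i=\rho$. By (8), $\gamma\rho\theta_i=\gamma\rho^2/w_i\le\nu$. Next take a pair $a,b$ attaining $\nu$ and put $\sigma=\rho_{ab}$. By the triangle inequality, some $k\in\{a,b\}$ has $s_{ik}\ge s_{ab}/2>0$. Hence $k\ne i$, and by (8) the data $i,k,\sigma,\rho,\nu$ satisfy the hypotheses of Lemma 4.3.

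Divide the links other than $i$ and $k$ into
$$G_1=\{a:\rho_a>\rho\},\qquad G_2=\{a:\rho_a\le\rho,\ \gamma\rho_a\theta_a>\nu\},\qquad T=\{a:\rho_a\le\rho,\ \gamma\rho_a\theta_a\le\nu\}.$$
The links of $G_1$ are pairwise aligned by the definition of $\rho$. So are those of $G_2$, because a crossing pair with $\rho_a\le\rho_b$ has $\gamma\rho_a\theta_a\le\gamma\rho_{ab}^2/w_{ab}\le\nu$. We divide each of $G_1,G_2$ into at most four bundles as above, add the bundles $\{i\}$ and $\{k\}$, and take the tail $T$ with $v=u_i$.

It remains to check that $i$ and $k$ absorb every $e\in\eta E(T,u_i)$. Let $a\in T$. If $a$ crosses $i$, then $\rho_as_{ai}\le\nu$ by the definition of $\nu$. If not, then
$$\rho_as_{ai}<\gamma\rho_a^2/w_{ai}\le\max\{\gamma\rho_a\theta_a,\ \gamma\rho^2/w_i\}\le\nu.$$
Since $\sin(u_a,u_i)\le s_{ai}+\theta_a+\theta_i$, we obtain $\nu_T\le\nu+3\nu/\gamma\le4\nu/\gamma$. Therefore $|e|\le\eta\rho\le\gamma\rho/10$ and
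$$|\langle y_i,e\rangle|\le|\langle u_i,e\rangle|+\theta_i|e|\le5\eta\nu/\gamma=\gamma\nu/40.$$
So Lemma 4.3 applies, and the layout fits.

The layout is determined by $i$, $k$, the position of $\nu/\gamma$ among the numbers $\rho_a\theta_a$, and the at most four links singled out by Lemma 4.2. Thus we get

**Proposition 4.4** *For a set of stiff links one can list in polynomial time $O(n^7)$ layouts, each with at most ten bundles, such that every choice of admissible directions is fitted by one of them.*

### 4.3 Loose links

For loose links the vectors $u_a$ do not reveal the signs in (6), so a further argument is needed. Number the links so that $w_1\ge w_2\ge\cdots$. Two of them cross if and only if $s_{ab}\ge2\gamma$. Let $l$ be the first index which either crosses an earlier link, or satisfies $l\ge3$ and $\langle y_2,y_l\rangle\le0$.

If there is no such index, we take an empty tail, the bundle $\{1\}$, and the bundles which Lemma 4.2 gives for the other links. Otherwise let $T=\{a:a>l\}$ and $v=u_1$. Every $e\in\eta E(T,v)$ then satisfies
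$$|e|\le2\eta w_l=\gamma^2w_l/100.$$
Lemma 4.2 applies to every nonempty subset of $\{2,\dots,l-1\}$, since these links are pairwise aligned and their directions lie within $3\gamma$ of $y_2$. We distinguish two cases.

*Case 1: $l$ crosses some $j<l$.* Lemma 4.3 absorbs $e$ with $i=j$, $k=l$, $\rho=\sigma=2w_l$ and $\nu=4\gamma w_l$. We take the bundles $\{1\},\{j\},\{l\}$ and at most two bundles for $\{2,\dots,l-1\}\setminus\{j\}$.

*Case 2: $l$ crosses no earlier link.* Then $1,2,l$ are pairwise aligned, and we can write $\{2,l\}=\{a,b\}$ with $|y_a-y_1|\le3\gamma$ and $|y_b+y_1|\le3\gamma$. Put
$$A=w_1y_1+w_ay_a,\qquad V=A+w_by_b.$$
We have $|A|\ge\langle A,y_1\rangle\ge w_1+0.9w_a$. Hence $|A|>w_b$ and $|V|\ge0.9w_l$.

The angle between $V$ and $y_b$ is at least $\pi/3$. If $|V|\ge w_b$, this follows from $\langle V,y_b\rangle\le w_b-0.9w_1\le0.1w_b$. If $|V|<w_b$, it follows from $|V-w_by_b|>w_b$, which gives $\langle V,y_b\rangle<|V|^2/(2w_b)$.

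Now turn a unit vector $y$ from $y_b$ towards $V$ through the angle $\gamma$. Then $\langle V,y\rangle$ grows by at least $|V|(1-\cos\gamma)\ge|V|\gamma^2/3$. As $|A|\le w_b+|V|$, the length $|V-w_by|$ falls from $|A|$ by at least
$$\frac{\gamma^2w_b|V|}{3|A|}\ge\frac{\gamma^2}6\min\{w_b,|V|\}\ge|e|.$$
Stop at a vector $y'_b$ with $|V-w_by'_b|=|A|-|e|$, and put $A'=V-w_by'_b-e$. Then $|A|-2|e|\le|A'|\le|A|$ and $|A'-A|\le2\gamma w_1$. Moreover,
$$0\le\frac{(w_1+w_a)^2-|A'|^2}{w_1w_a}=|y_1-y_a|^2+\frac{|A|^2-|A'|^2}{w_1w_a}\le9\gamma^2+\frac{8|e|}{w_l}\le16\gamma^2.$$
By Observation 2.2, $A'=w_1y'_1+w_ay'_a$ for unit vectors with $|y'_1-y'_a|\le4\gamma$. The identity
$$(w_1+w_a)(y'_1-y_1)=A'-A+w_a(y'_1-y'_a)+w_a(y_a-y_1)$$
gives $|y'_1-y_1|\le6\gamma$, and hence $|y'_a-y_a|\le13\gamma$. The three new directions have weighted sum $V-e$. We take the bundles $\{1\},\{2\},\{l\}$ and at most two bundles for $\{3,\dots,l-1\}$.

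In both cases the layout fits, and it is determined by at most three indices. Thus we get

**Proposition 4.5** *For a set of loose links one can list in polynomial time $O(n^3)$ layouts, each with at most five bundles, such that every choice of admissible directions is fitted by one of them.*

### 4.4 The approximation scheme

Let $d$ be fixed, and assume that no $X_i$ is a single point. Let a rational budget $B>0$ and a rational $\varepsilon\in(0,1)$ be given.

*Links.* Let $r_i=|P_i|$. Let $R_i>0$ be the minimum of $B/c_i$ and the sum of the $d$ side lengths of $X_i$. Every feasible solution of cost at most $B$ satisfies $|x_i-P_i|\le R_i$. Choose a rational number in $[3R_i/r_i,\,4R_i/r_i]$.

- If it is at most $1/10$, take it as $\theta_i$, and take a rational unit vector $u_i$ within $\theta_i/3$ of $P_i/r_i$.
- Otherwise put $\theta_i=2$ and $u_i=e_1$.

In both cases $\theta_i(r_i+R_i)\le82R_i$. By (2), a unit vector $y$ is admissible for $i$ whenever $|ty-P_i|\le R_i$ for some $t\ge0$.

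*Prices.* We include the bounds in the objective by setting
$$\tilde C_i(x)=C_i(x)+\frac{2dB}{\varepsilon R_i}\min_{x'\in X_i}\|x-x'\|_1.$$
By (1), this convex function has Lipschitz constant at most $(d\kappa+2d^2/\varepsilon)B/R_i$. Fix a rational $\bar t_i$ between $r_i+R_i$ and $2(r_i+R_i)$, and let $L=164(d\kappa+2d^2/\varepsilon)$. Then
$$|\tilde C_i(ty)-\tilde C_i(ty')|\le LB\,\frac{|y-y'|}{\theta_i}\qquad\text{for }0\le t\le\bar t_i.\tag{9}$$

Set $\beta=\varepsilon/(8nL)$ and $\gamma=\beta/(12n)$. For a rational unit vector $y$, a one-dimensional convex minimization yields in polynomial time a rational radius $t_i(y)\in[0,\bar t_i]$ and a rational *price* $\varphi_i(y)$ with
$$\tilde C_i\big(t_i(y)\,y\big)\le\varphi_i(y)\le\min_{0\le t\le\bar t_i}\tilde C_i(ty)+\beta B.\tag{10}$$
Let $\varphi_i^0$ be a rational number between $\tilde C_i(0)$ and $\tilde C_i(0)+\beta B$.

*Tails.* Choose a set $Y_i$ of $O((n/\eta)^d)$ rational admissible directions such that every admissible direction is within $\eta\theta_i/(2n)$ of one of them.

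**Lemma 4.6** *For a tail $T$ and a rational unit vector $v$ one can compute, with $(n/\eta)^{O(d)}$ polynomial time operations, a list of assignments $\hat y\in\prod_{a\in T}Y_a$ with the following property. For each $y^\circ\in\prod_{a\in T}Y_a$, some listed $\hat y$ satisfies*
$$\sum_T\varphi_a(\hat y_a)\le\sum_T\varphi_a(y^\circ_a),\qquad\sum_Tw_a(\hat y_a-y^\circ_a)\in\frac\eta2E(T,v).$$

*Proof.* Assume $T\ne\emptyset$. Give $y\in Y_a$ a signature in $\mathbb Z^{d+1}$. Its first $d$ entries are the coordinates of $w_a(y-u_a)$, measured in units of $\eta\rho_T/(2dn)$ and rounded down. Its last entry is $\langle v,w_a(y-u_a)\rangle$, measured in a fixed rational unit between $\eta\nu_T/(4n)$ and $\eta\nu_T/(2n)$ and rounded down.

By (5), all entries are $O(n/\eta)$. So the partial sums of signatures take $O((n^2/\eta)^{d+1})$ values. Dynamic programming over the links finds a cheapest assignment for each total signature. If two assignments have the same total signature, their weighted sums differ by at most $n$ units in each of the $d+1$ quantities. This gives the claim. $\square$

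*Closing the polygon.* For a bundle $A$, let $m(A)$ be a link of $A$ with smallest range. Suppose that we have chosen a set $Q$ of points to be moved to the origin, layouts of the remaining stiff links and loose links, directions $\hat y_a$ for both tails, and a centre $\hat z_A\in Y_{m(A)}$ for each bundle. Consider the following system in the unknown vectors $z_A$:
$$
\begin{aligned}
(\mathrm S)\qquad&|z_A|=1,\quad|z_A-\hat z_A|\le2\beta\theta_{m(A)}\quad\text{for every bundle }A,\\
&\Big|\sum_A\Big(\sum_{a\in A}w_a\Big)z_A+\sum_{a\text{ in a tail}}w_a\hat y_a\Big|\le w_0+\sum_{q\in Q}w_q.
\end{aligned}
$$
After squaring, it consists of at most 31 rational quadratic conditions in at most $15d$ variables. A system of polynomial equations and inequalities with a fixed number of variables and fixed degree can be decided in polynomial time. Within the same time one can compute a solution in real algebraic numbers of bounded degree, if there is one [3].

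---

**Algorithm 1** Approximates (P) in fixed dimension for a given budget $B$.

1. **for** every $Q\subseteq\{1,\dots,n\}$ with $|Q|\le1$, every pair of layouts from Propositions 4.4 and 4.5 for the stiff and the loose links outside $Q$, every pair of tail assignments from Lemma 4.6, and every choice of centres **do**
   - compute $\Pi=\sum_{q\in Q}\varphi_q^0+\sum_{a\text{ in a tail}}\varphi_a(\hat y_a)+\sum_A\sum_{a\in A}\varphi_a(\hat z_A)$;
   - **if** $\Pi\le(1+\varepsilon/2)B$ and (S) has a solution **then return** $x_q=0$ for $q\in Q$, $x_a=t_a(\hat y_a)\,\hat y_a$ for tail links, and $x_a=t_a(\hat z_A)\,z_A$ for $a\in A$.
2. Report that $\mathrm{OPT}>B$.

---

Suppose that the algorithm returns points. By (S) and Lemma 2.1, the origin is an exact 1-median. By (9) and (10),
$$\sum_i\tilde C_i(x_i)\le\Pi+2n\beta LB\le(1+\varepsilon)B.$$
Each penalty term is therefore at most $2B$, so $x_i$ lies within $\varepsilon R_i/d$ of $X_i$.

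Conversely, suppose that $\mathrm{OPT}\le B$. We show that some choice passes the test. Take an optimal solution $(x_i)$ with vectors $g_i$ as in Lemma 2.1. If $|g_a|<1$ and $|g_b|<1$ for $a\ne b$, then $x_a=x_b=0$. Replace these vectors by $g_a+te_1/w_a$ and $g_b-te_1/w_b$, and increase $t$ until one of them is a unit vector. After repeating this step, the set $Q=\{q:|g_q|<1\}$ has at most one element.

The vectors $y_a=g_a$, $a\notin Q$, are admissible. Choose layouts which fit them, and let $y^\circ_a\in Y_a$ be within $\eta\theta_a/(2n)$ of $y_a$. For each of the two tails, take the assignment $\hat y$ which Lemma 4.6 provides for $y^\circ$. By that lemma and (5),
$$e=\sum_{a\in T}w_a(\hat y_a-y_a)\in\eta E(T,v).$$
By Definition 4.1, there are bundle directions $z_A$ which cancel both errors exactly and satisfy $|z_A-y_a|\le\beta\theta_a$ for $a\in A$. They solve (S) for the centres $\hat z_A=y^\circ_{m(A)}$. Furthermore, $|\hat z_A-y_a|\le3\beta\theta_a$ for $a\in A$. Since $x_a=|x_a|y_a$ with $|x_a|\le\bar t_a$, inequalities (9), (10) and Lemma 4.6 give
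$$\Pi\le\mathrm{OPT}+n(3\beta L+\beta)B\le(1+\varepsilon/2)B.$$
So this choice passes the test.

Finally, $1/\eta$ is polynomial in $n$, $\kappa$ and $1/\varepsilon$, and there are at most 15 centres. We have proved our main result.

**Theorem 4.7** *Let $d\ge2$ be fixed, and assume that no $X_i$ is a single point. For rational $B>0$ and $\varepsilon\in(0,1)$, Algorithm 1 either reports correctly that $\mathrm{OPT}>B$, or returns points $x_i$ with algebraic coordinates such that $P_0$ is an exact 1-median and*
$$\sum_iC_i(x_i)\le(1+\varepsilon)B,\qquad\operatorname{dist}(x_i,X_i)\le\varepsilon\min\{\operatorname{diam}X_i,\ B/c_i\}.$$
*Its running time is $(n\kappa/\varepsilon)^{O(d)}$ times a polynomial in the encoding length of the input.*

Now consider the unbounded case, where $\mathrm{OPT}\le\sum_iC_i(0)$. Run the algorithm with accuracy $\varepsilon/3$ for $B=2^{-b-1}(1+\varepsilon/3)^j$, $j=0,1,\dots$, until it returns a solution. This takes polynomially many runs, and the solution costs at most $\max\{(1+\varepsilon)\mathrm{OPT},2^{-b}\}$.

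The term $2^{-b}$ has an arithmetic cause. Let
$$\Gamma=\Big|\sum_iw_iP_i/|P_i|\Big|-w_0.$$
Then $\mathrm{OPT}=0$ if and only if $\Gamma\le0$. So any purely multiplicative approximation must determine the sign of a sum of square roots, a task for which no general polynomial method is known. On the other hand, (1), (2) and Lemma 2.1 give
$$\mathrm{OPT}\ge\Gamma\min_i\frac{c_i|P_i|}{2w_i}.$$
If all $|P_i|$ are rational, we can test whether $\Gamma\le0$, and otherwise this bound supplies a polynomially large $b$ with $2^{-b}\le\mathrm{OPT}$. Thus we get

**Corollary 4.8** *For fixed $d\ge2$, a feasible solution of the unbounded problem* (P) *of cost at most $\max\{(1+\varepsilon)\mathrm{OPT},2^{-b}\}$ can be found in time polynomial in the encoding length, $b$, $\kappa$ and $1/\varepsilon$. If all distances $|P_i|$ are rational, the term $2^{-b}$ can be omitted. For such instances, with Euclidean costs or polynomially bounded $\kappa$, this is an FPTAS.*

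The planar instances of Theorem 3.2 belong to this class, so an exact polynomial algorithm for it would imply $\mathcal P=\mathcal{NP}$.

## 5 The inverse 1-median problem in arbitrary dimension

In this section $d$ is part of the input, the costs are Euclidean and there are no bounds. Put $u_i=P_i/|P_i|$, $a_i=c_i|P_i|$ and $a=\max_ia_i$. Convexifying the problem and applying the Shapley–Folkman lemma [12] would lose $O(da)$. We show that the factor $d$ can be avoided.

### 5.1 A convex relaxation

For $|g|\le1$ let $h=1-\langle g,u_i\rangle$, and let $p$ be the length of the component of $g$ orthogonal to $u_i$. Define
$$\psi_i(g)=\inf_{s>h}\frac12\Big(s+\frac{p^2}s\Big)=\begin{cases}p&\text{if }p\ge h,\\(h^2+p^2)/(2h)&\text{if }p<h.\end{cases}$$
This function is convex, being a partial infimum of a jointly convex function over a convex set. It is Lipschitz with an absolute constant. It is at most 1, because $|g|\le1$ means $h^2+p^2\le2h$.

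If $x=|x|g$, then $C_i(x)\ge a_i\psi_i(g)$. Indeed, if $x=0$ or $\langle g,u_i\rangle\le0$, then $|x-P_i|\ge|P_i|$. Otherwise $g$ is a unit vector with $p\ge h$, and $|x-P_i|\ge p|P_i|$. By Lemma 2.1, the value of the convex program
$$(\mathrm R)\qquad\text{minimize }\sum_ia_i\psi_i(g_i)\quad\text{subject to}\quad|g_i|\le1\ \ (i=1,\dots,n),\quad\Big|\sum_iw_ig_i\Big|\le w_0$$
is therefore at most $\mathrm{OPT}$.

Every $g$ in the unit ball can be written as $g=(1-\xi)y+\xi z$, where $0\le\xi\le1$, $|z|\le1$, $|y|=1$, $\langle y,u_i\rangle\ge0$ and
$$\psi_i(g)=\xi+(1-\xi)\sin(y,u_i).$$
This is clear for $g=u_i$. If $p<h$, take $y=u_i$ and $\xi=\psi_i(g)$; then $|g-(1-\xi)u_i|=\xi$. In the remaining case let $z$ be the unit vector along the orthogonal component of $g$. Then $g$ lies in the circular segment cut off by the chord from $u_i$ to $z$. So it lies on a chord from $z$ to a point $y$ of the quarter circle, and comparing orthogonal components gives the formula.

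A solution of (R) thus yields unit vectors $y_i$ and a vector $\xi\in[0,1]^n$ with
$$|V(\xi)|\le W(\xi),\quad\text{where}\quad V(\xi)=\sum_i(1-\xi_i)w_iy_i,\quad W(\xi)=w_0+\sum_i\xi_iw_i.\tag{11}$$
Its objective value is $\ell(\xi)=\sum_i\big(\xi_ia_i+(1-\xi_i)C_i(\bar x_i)\big)$, where $\bar x_i$ is the point of the ray $\mathbb R_{\ge0}\,y_i$ nearest to $P_i$. The coefficients of the $\xi_i$ in $\ell$ lie in $[0,a]$.

An integral $\xi$ satisfying (11) gives a feasible solution of (P) of cost $\ell(\xi)$: move $P_i$ to the origin if $\xi_i=1$, and to $\bar x_i$ otherwise.

### 5.2 Rounding

The next proof uses the linear algebraic rounding step of Beck and Fiala [4], guided by a potential as in the pipage rounding of Ageev and Sviridenko [1].

**Lemma 5.1** *If $\xi\in[0,1]^n$ satisfies (11), then some $\xi^*\in\{0,1\}^n$ satisfies (11) and $\ell(\xi^*)\le\ell(\xi)+7a$. For rational data it can be found in polynomial time.*

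*Proof.* Increasing a coordinate preserves (11). So we may assume $n>7$. We may also assume $W=W(\xi)>0$, since otherwise $\xi=0$. Put
$$\lambda=V(\xi)/W,\qquad f_i=w_i(y_i+\lambda),\qquad\mu_i=w_i(1+\langle\lambda,y_i\rangle).$$
Since $|\lambda|\le1$, we have $\mu_i\ge0$ and $|f_i|^2\le2w_i\mu_i$. Let $D(\zeta)=W(\zeta)^2-|V(\zeta)|^2$. For $\delta\ge0$,
$$D(\xi+\delta)-D(\xi)=2W\sum_i\delta_i\mu_i+\Big(\sum_i\delta_iw_i\Big)^2-\Big|\sum_i\delta_iw_iy_i\Big|^2\ge2W\sum_i\delta_i\mu_i.$$
Raise to 1 the four coordinates with the largest values $(1-\xi_i)\mu_i$, and call the result $\xi'$. If $\mu$ is the fourth largest value, then
$$D(\xi')\ge8W\mu\ge4\sum_i\xi'_i(1-\xi'_i)|f_i|^2.\tag{12}$$

Consider the vectors $\zeta\in[0,1]^n$ which satisfy the three linear equations
$$\ell(\zeta)=\ell(\xi'),\qquad W(\zeta)=W(\xi'),\qquad\langle V(\xi'),V(\zeta)-V(\xi')\rangle=0.$$
For these vectors $V(\xi')-V(\zeta)=\sum_i(\zeta_i-\xi'_i)f_i$, and hence
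$$D(\zeta)=D(\xi')-\Big|\sum_i(\zeta_i-\xi'_i)f_i\Big|^2.$$
Define
$$\Phi(\zeta)=\Big|\sum_i(\zeta_i-\xi'_i)f_i\Big|^2+4\sum_i\zeta_i(1-\zeta_i)|f_i|^2.$$
Start at $\zeta=\xi'$, where $\Phi(\zeta)\le D(\xi')$ by (12). As long as at least four coordinates are fractional, choose a nonzero direction which is supported on four of them and preserves the three equations. By the Cauchy–Schwarz inequality, $\Phi$ is concave along this direction. So we can move to one end of the segment inside the cube without increasing $\Phi$. This makes a further coordinate integral.

After at most $n$ steps, at most three coordinates are fractional, and $D(\zeta)\ge D(\xi')-\Phi(\zeta)\ge0$. Raise these coordinates to 1. In total, $\ell$ has grown by at most $7a$. Each step is an affine map with coefficients of polynomial size, so all numbers have polynomial size. $\square$

It remains to account for finite precision. Let $\tau=1/(4n)$ and $w=\sum_{i\ge1}w_i$. Solve (R) approximately by the ellipsoid method [8], and approximate the decomposition of Subsection 5.1. In polynomial time this gives a rational $\xi$ and rational unit vectors $y_i$ with
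$$|V(\xi)|\le W(\xi)+\tau w,\qquad\ell(\xi)\le\mathrm{OPT}+a/4.$$
Replace each $\xi_i$ by $\xi_i+\tau(1-\xi_i)$. Then $V$ becomes $(1-\tau)V$, and $W$ becomes at least $(1-\tau)W+\tau w$. So (11) holds exactly, and $\ell$ grows by at most $a/4$. Rounding the coefficients of $\ell$ down to nonnegative rationals before applying Lemma 5.1 loses at most another $a/4$. Thus we get

**Theorem 5.2** *Consider the unbounded problem* (P) *with Euclidean costs in arbitrary dimension, and let $a=\max_ic_i|P_i-P_0|$. Then $\mathrm{OPT}$ exceeds the value of the convex program* (R) *by at most $7a$. A feasible rational solution of cost at most $\mathrm{OPT}+8a$ can be computed in polynomial time.*

## 6 Conclusions

Under the Euclidean norm, the inverse 1-median problem with variable coordinates is $\mathcal{NP}$-hard already in the plane with equal weights and unit costs. In every fixed dimension, the unbounded problem can nevertheless be approximated with an exact median in time polynomial in $1/\varepsilon$ and $\kappa$, up to an exponentially small additive term when the distances are irrational. The restrictions on the dimension, the bounds and the cost ratio cannot be removed unless $\mathcal P=\mathcal{NP}$.

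The exponent of the scheme is large, and we make no claim of practical efficiency. It remains open whether the additive guarantee of Section 5 can be strengthened to a polynomial time approximation scheme in arbitrary dimension, and whether Theorem 4.7 extends to all $\ell_p$ norms with $1<p<\infty$.
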